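# Strong Approximation beyond the Komlós–Major–Tusnády Rate for a Kernel Test of Symmetry in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimator of a symmetric density $f$ on $\mathbb R^d$, with an even Schwartz kernel and bandwidths $a_n$ satisfying $a_n^d=n^{-\alpha+o(1)}$, $0<\alpha<1$. Consider the process $\sqrt{na_n^d}\,(f_n(x)-f_n(-x))$ on the closure of a bounded open set, where this closure avoids the origin and $f$ is continuous and positive near it. We couple the process with a Gaussian process with uniform error $O((\log n)^{3/2}/(na_n^d))$, outside an event whose probability is any prescribed negative power of $n$. Up to logarithms this is the square of the Komlós–Major–Tusnády rate, and it holds in every dimension. We also determine the exact constant of the best coupling on this scale.

**Keywords:** Symmetry test, kernel density estimator, strong approximation, optimal coupling, large deviations.

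**AMS Subject Classification:** 60F17, 60F10, 62G07.

## §1. Introduction and Main Results

Let $X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with common density $f$. Given a kernel $K$ and bandwidths $a_n$, put $N=na_n^d$ and

$$f_n(x)=\frac1N\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n}\Big),\qquad F_n(x)=\sqrt N\,(f_n(x)-f_n(-x)).\tag{1.1}$$

Symmetry of $f$ about the origin is rejected when $\sup|F_n|$ is large. The large deviations of this statistic were found by He and Gao (2008) for $d=1$ and by Xu and Zhou (2015) for general $d$. Their rate function is the infimum over $x$ of

$$J_x(\lambda)=\sup_t\Big\{t\lambda-2f(x)\int(\cosh(tK(z))-1)\,dz\Big\}.\tag{1.2}$$

Such results give only the exponential order of an error probability. For finer information one replaces $F_n$ by the centred Gaussian process $G_n$ with the same covariance. On a compact set $B$, the best possible accuracy of this replacement is

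$$\Delta_n(\delta)=\inf\Big\{\varepsilon:\ \mathsf P\big(\sup_B|F_n-G_n|>\varepsilon\big)\le\delta\ \text{ for some coupling of }F_n\text{ and }G_n\Big\}.\tag{1.3}$$

For kernel estimators with $d=1$, the construction of Komlós, Major and Tusnády (1975) gives the error $N^{-1/2}\log n$. For $d\ge2$, Rio (1994) obtained $N^{-1/(2d)}\sqrt{\log n}$. Cattaneo and Yu (2025) improved this to $N^{-1/d}\sqrt{\log n}+N^{-1/2}\log n$ for Lipschitz kernels. See also Lachièze-Rey and Muirhead (2021) for shot noise fields, and Chernozhukov, Chetverikov and Kato (2014) for couplings of the supremum alone. These results need no symmetry, and much less smoothness of $K$ than we shall assume.

Vanishing third moments are known to improve Yurinskii-type couplings (Cattaneo, Masini and Underwood, 2026). They also improve transport distances for sufficiently regular laws in a fixed dimension (Bobkov, 2018; Fathi, 2021).

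We show that under symmetry the whole process $F_n$ can be coupled with error $N^{-1}(\log n)^{3/2}$, and we find the best constant. This error is far smaller than $N^{-1/2}$, the contribution of a single observation. To our knowledge the rate is new even for $d=1$.

We write $\|\cdot\|_q$ for the norm of $L_q(\mathbb R^d)$ and use the following assumptions.

**(A1)** $f$ is symmetric. The nonempty compact set $B$ is the closure of its interior, $0\notin B$, and $f$ is continuous and positive on a neighbourhood of $B$.

**(A2)** $K$ is a nonzero even Schwartz function, for example the Gaussian kernel.

**(A3)** $a_n^d=n^{-\alpha+o(1)}$ for some $0<\alpha<1$.

Let $\mathcal K$ be the set of finite sums $\sum c_jK(\cdot-z_j)$ with $\sum|c_j|\le1$. Put

$$\Phi(h)=\frac{\|h\|_4^4}{\|h\|_2^3},\qquad\Gamma=\sup_{h\in\mathcal K}\Phi(h),\qquad f_*=\min_Bf,$$

where $\Phi(0)=0$. We shall see that $0<\Gamma<\infty$.

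**Theorem 1.1** Assume (A1)–(A3). Let $\delta_n\le1/2$ and $\delta_n=n^{-\beta+o(1)}$, where $0\le\beta<\infty$. Then

$$\lim_{n\to\infty}\frac{na_n^d}{(\log n)^{3/2}}\,\Delta_n(\delta_n)=\frac{\Gamma\,u^{3/2}}{12\sqrt{f_*}},\tag{1.4}$$

where

$$u=\big(\min\{2\alpha+\beta-1,\ 3\alpha+2\beta-2\}\big)_+.\tag{1.5}$$

Thus the rate is exact whenever $u>0$. This covers every $\alpha$ if $\beta\ge1$, and $\alpha>2/3$ if $\delta_n$ is constant. When $u=0$, the theorem says that the error is of still smaller order, but does not identify that order.

The constant is tied to the large deviations (1.2). For $z$ of order $\sqrt{\log n}$, the positive solution of $NJ_x(\lambda/\sqrt N)=z^2/2$ exceeds its Gaussian counterpart by about $\Phi(K)z^3/(24N\sqrt{2f(x)})$. Formula (1.4) is this displacement at $z^2=2u\log n$, maximized over $x\in B$ and over $\mathcal K$. So the tails of local linear statistics are the only obstruction, to first order, to coupling the entire process.

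Under the conditions $f(0)=0$ and $f(x)\to0$ at infinity, used by Xu and Zhou (2015), we can treat the statistic over the whole space.

**Corollary 1.1** Assume (A2) and (A3). Let $f$ be continuous and symmetric, and let it vanish at $0$ and at infinity. For every $\beta>0$ there are a constant $C$ and couplings such that, for large $n$,

$$\mathsf P\Big(\big|\,\|F_n\|_\infty-\|G_n\|_\infty\big|>\frac{C(\log n)^{3/2}}{na_n^d}\Big)\le n^{-\beta}.$$

Moreover,

$$\sup_t\big|\mathsf P(\|F_n\|_\infty\le t)-\mathsf P(\|G_n\|_\infty\le t)\big|=O\Big(\frac{(\log n)^2}{na_n^d}\Big).$$

**Remark 1.1** Symmetry cannot be dropped. Suppose that $f$ is bounded and continuous, $f(x)\ne f(-x)$ for some $x\in B$, and $\int K^3\neq0$. The third central moment of $F_n(x)$ is then of exact order $N^{-1/2}$, and its sixth central moment is bounded. A coupling of $F_n-\mathsf EF_n$ with $G_n$, with error $\varepsilon$ and failure probability $1/n$, bounds this third moment by $C(\varepsilon+n^{-1/2})$. Hence $\varepsilon\ge cN^{-1/2}$.

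## §2. Strong Approximation

The proof has two parts. First we replace the sample by a smooth product model (Proposition 2.1). The main obstacle is that counts are integers, and rounding them costs $N^{-1/2}$. We move the rounding errors to frequencies which the kernel does not see. This combines noise shaping (Daubechies and DeVore, 2003), Gaussian smoothing of lattices (Micciancio and Regev, 2007) and the extraction of Bernoulli parts (McDonald, 1979).

We then transport the product model to the Gaussian law along a path, in the manner of Moser (1965). The exact constant comes from an optimal choice of the velocity field (Proposition 2.2).

Write $a=a_n$ and $\ell=\log n$. Let $A\ge5$ be an arbitrary fixed number and put $p=A\ell$. Constants $c,C$ may depend on $A$, but not on $n$, and $n$ is always large. The symbol $O(n^{-\infty})$ denotes a quantity smaller than every negative power of $n$.

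We write $\|\xi\|_{(p)}=(\mathsf E|\xi|^p)^{1/p}$. Taking the maximum of at most $n$ variables increases a bound on this norm by at most a factor $e$. For $\xi\ge0$,

$$\mathsf E(\xi-e\|\xi\|_{(p)})_+\le e\,n^{-A}\|\xi\|_{(p)}.\tag{2.1}$$

Standard Gaussian measure in any dimension is denoted by $\gamma$. The products of monic Hermite polynomials are denoted by $H_\nu$, and $H_4(t,\sigma^2)=t^4-6\sigma^2t^2+3\sigma^4$. A *test function* is a smooth bounded function with bounded gradient.

The first lemma collects known results. Part (a) is due to Strassen (1965). Part (b) follows from the gradient bound for diffusion semigroups (Bakry, Gentil and Ledoux, 2014, Section 3.2). Part (c) is Nelson's inequality (Janson, 1997, Chapter 5).

**Lemma 2.1** (a) Let $\rho_0,\rho_1$ be laws on a finite-dimensional space with a seminorm. Suppose that $\rho_0(D)\le\rho_1\{\operatorname{dist}(\cdot,D)\le c\}+\delta$ for all compact $D$. Then they have a coupling with $\mathsf P(\|Y_0-Y_1\|>c)\le\delta$.

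(b) Let $\rho=e^{-V}dx$ be a law with $V$ smooth and $I/2\le\nabla^2V\le2I$, and let $P_\tau$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$. If $R$ is $C^1$ with a gradient of at most exponential growth, then $|\nabla P_\tau R|\le e^{-\tau/2}P_\tau|\nabla R|$. Consequently $v=\int_0^\infty\nabla P_\tau R\,d\tau$ satisfies

$$\operatorname{Cov}_\rho(R,\varphi)=\mathsf E_\rho\langle v,\nabla\varphi\rangle,\qquad\|v\|_{(p)}\le2\|\nabla R\|_{(p)}$$

for all test functions $\varphi$. If $\rho=\gamma$, then also $\|v_j\|_{(p)}\le\|\partial_jR\|_{(p)}$ for each coordinate.

(c) Under $\gamma$, $\ \|\sum c_\nu H_\nu\|_{(p)}^2\le\sum p^{|\nu|}\nu!\,c_\nu^2$.

We next pass to a finite-dimensional space. From now on $X_i$ stands for $X_i/a$. Its law is $a^d\mu$, where $\mu(dy)=f(ay)\,dy$. Put

$$B'=(B\cup-B)/a,\qquad g_z(y)=K(z-y)-K(z+y).$$

The function $g_z$ is odd, and

$$F_n(az)=N^{-1/2}\sum_ig_z(X_i),\qquad G_n(az)=\mathcal W(g_z),$$

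where $\mathcal W$ is white noise with intensity $\mu$.

Fix a small $r>0$, and let $\Omega$ be the union of the unit lattice cubes within distance $r/a$ of $B'$. Then $0\notin\Omega$ and $c\le f(ay)\le C$ on $\Omega$. The oscillation of $f(a\,\cdot)$ on subsets of $\Omega$ of bounded diameter tends to zero uniformly.

A *cell of level $j$* is a dyadic cube of side $2^{-j}$ in $\Omega$. A *site* is the union of a cell and its mirror image. Choose an integer $L=L_n$ and a fixed integer $s\ge2d$ such that

$$k:=2^{Ld}\asymp n^{\min(\alpha,1-\alpha)/20},\qquad2^{-Ls}\le n^{-5}.\tag{2.2}$$

Unless a level is mentioned, cells and sites have level $L$.

Let $E_j\subset L_2(\mu)$ consist of the odd functions which vanish off $\Omega$ and are polynomials of degree less than $s$ on every cell of level $j$. Let $\Pi_j$ be the orthogonal projection on $E_j$. Put $E=E_L$ and $\Pi=\Pi_L$, so that $\dim E\le n$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L_2(\mu)$, and set

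$$\|v\|_B=\sup_{z\in B'}|\langle v,g_z\rangle|.$$

Coordinates refer to an orthonormal basis of $E$ whose elements are each supported on one site. The decay of $K$ gives

$$\|v\|_B\le C\max_{\text{unit cubes }I}|v1_I|\le C\sqrt k\,\max_j|v_j|.\tag{2.3}$$

Define $e(y)\in E$ by $\langle e(y),v\rangle=v(y)$ for $v\in E$, and let $\zeta_i=N^{-1/2}e(X_i)$. Each $\zeta_i$ is symmetric and supported on one site. Its covariance is $I/n$, and $|\zeta_i|^2\le Ck/N$. Let $T_j=\zeta_1+\cdots+\zeta_j$, and let $T_j^*$ be the same sum with an independent Poisson$(j)$ number of terms. The letter $Z$ denotes a standard Gaussian vector in $E$. Different terms in a sum of such vectors are always independent.

Taylor's formula and (2.2) give $\|g_z-\Pi g_z\|_\infty\le Cn^{-5}$ for $z$ within bounded distance of $B'$. The same holds for any fixed derivative in $z$. Therefore

$$\sup_{z\in B'}|F_n(az)-\langle T_n,g_z\rangle|\le\frac1N,\qquad\sup_{z\in B'}|G_n(az)-\langle Z,g_z\rangle|\le\frac1N,\tag{2.4}$$

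where $Z$ is the projection of $\mathcal W$ on $E$. The first bound is deterministic. The second holds with probability $1-O(n^{-\infty})$, by Sobolev's inequality on unit cubes and Gaussian moment bounds. So it suffices to study couplings of $T_n$ and $Z$ in the seminorm $\|\cdot\|_B$.

Write $Y\approx Y'$ if, for every $A$, there are couplings with $\mathsf P(\|Y-Y'\|_B>C/N)\le n^{-A}$. This relation is transitive, and is preserved when an independent vector is added to both sides.

**Lemma 2.2** Let $\rho_t$, $0\le t\le1$, be laws on $E$ which depend polynomially on $t$. Suppose that for all test functions

$$\frac d{dt}\mathsf E_t\varphi=\mathsf E_t\langle v_t,\nabla\varphi\rangle+\mathsf E_t(S_t\varphi).$$

Then for every $c\ge0$ there is a coupling of $\rho_0$ and $\rho_1$ with

$$\mathsf P(\|Y_0-Y_1\|_B>c+n^{-3})\le\sup_t\big\{\mathsf E_t|S_t|+3n^3\,\mathsf E_t(\|v_t\|_B-c)_+\big\}.$$

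**Proof** Let $D$ be compact and $\varepsilon=n^{-3}$. Mollify the $\|\cdot\|_B$-distance to $D$. This gives a smooth function $d_D$, within $\varepsilon/4$ of that distance, with $|\langle v,\nabla d_D\rangle|\le\|v\|_B$ for all $v$.

Let $\psi$ decrease smoothly from $1$ to $0$ on $[\varepsilon/4,3\varepsilon/4]$, with $|\psi'|\le3/\varepsilon$. For $\varphi_t=\psi(d_D-ct)$,

$$\frac d{dt}\mathsf E_t\varphi_t=\mathsf E_t\big[|\psi'(d_D-ct)|\,(c-\langle v_t,\nabla d_D\rangle)\big]+\mathsf E_t(S_t\varphi_t).$$

This is at least minus the supremum in the statement. Also $\varphi_0=1$ on $D$, and $\varphi_1$ vanishes at distance greater than $c+\varepsilon$ from $D$. Integrate in $t$ and apply Lemma 2.1(a). □

**Lemma 2.3** Let $Y$ be a vector of fixed dimension with covariance $I$. Suppose it is the sum of an $N(0,\theta I)$ vector and an independent compound Poisson vector, whose Lévy measure $\Lambda$ is symmetric and carried by $\{|y|\le\varepsilon\}$. Assume $n^{-1}\le\varepsilon^2\le\theta n^{-c}$, and put

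$$Q(x)=\frac1{24}\int H_4(\langle x,y\rangle,|y|^2)\,\Lambda(dy).$$

There is a smooth function $U$ with $\int U\,d\gamma=0$ such that:

(i) the law of $Y$ is within $n^{-A}$ of $(1+U)\gamma$ in total variation;

(ii) $U$ and its first two derivatives are bounded by $\varepsilon^2n^{o(1)}$;

(iii) $U-Q$ and its gradient are bounded by $\varepsilon^4n^{o(1)}$ on $\{|x|\le\ell^2\}$.

**Proof** The characteristic function of $Y$ is

$$\exp\Big\{-\frac{|\xi|^2}2+\sum_{j\ge2}\frac{(-1)^j}{(2j)!}\int\langle\xi,y\rangle^{2j}\Lambda(dy)\Big\},$$

and the $j$th integral is at most $\varepsilon^{2j-2}|\xi|^{2j}$. For $|\xi|\le\ell$ it therefore equals $e^{-|\xi|^2/2}(1+P(\xi)+O(n^{-A-1}))$. Here $P$ is an even polynomial of bounded degree with $P(0)=0$. Its quartic part is $\int\langle\xi,y\rangle^4\Lambda(dy)/24$, and its other coefficients are $O(\varepsilon^4)$.

The characteristic function is at most $e^{-|\xi|^2/4}$ for $|\xi|\le1/\varepsilon$, and at most $e^{-\theta|\xi|^2/2}$ everywhere. Hence its integral over $|\xi|>\ell$ is $O(n^{-\infty})$.

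By Fourier inversion, the density of $Y$ is uniformly within $O(n^{-A-1})$ of that of $(1+\tilde P)\gamma$. Here $\tilde P$ is a polynomial with $\int\tilde P\,d\gamma=0$, and $\tilde P-Q$ has coefficients $O(\varepsilon^4)$. The coefficients of $Q$ are $O(\varepsilon^2)$.

Let $\chi$ be a smooth cutoff equal to $1$ for $|x|\le\ell^2$ and to $0$ for $|x|\ge2\ell^2$. Put $U=\chi\tilde P-\int\chi\tilde P\,d\gamma$. The subtracted constant is $O(n^{-\infty})$, which gives (ii) and (iii). For (i), integrate the uniform bound over $\{|x|\le\ell^2\}$, a set of $(1+U)\gamma$-measure $1-O(n^{-\infty})$. □

Suppose now that $Y\in E$ has independent components on the sites, each satisfying Lemma 2.3 with $\varepsilon^2=n^{o(1)}k/N$. Denote the corresponding functions at the site $c$ by $U_c$ and $Q_c$. The *path associated with $Y$* is

$$\rho_t=\bigotimes_c(1+tU_c)\gamma,\qquad0\le t\le1.$$

It starts at $\gamma$ and ends within $n^{1-A}$ of the law of $Y$.

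We say that a function $R$ has *cost at most $\eta$* if, for every $t$, there is a field $v$ with $\big\|\,\|v\|_B\big\|_{(p)}\le\eta$ under $\rho_t$, such that

$$\operatorname{Cov}_t(R,\varphi)=\mathsf E_t\langle v,\nabla\varphi\rangle$$

for all test functions. Costs are subadditive.

For a fixed integer $m$ and $b\in\mathbb Z^d$, let $I_b=b+[-m,m)^d$. Let $E(b)$ be the subspace of $E$ supported on $I_b\cup-I_b$. Since $k^2/N\le n^{-c}$, the marginal of $\rho_t$ on $E(b)$ has density at most $2$ with respect to $\gamma$. So moments of functions on $E(b)$ are bounded by Gaussian moments. For a vector field $w$ on $E$, write $\nabla^*w(x)=\langle x,w(x)\rangle-\operatorname{div}w(x)$.

**Lemma 2.4** In (a) and (c), let all functions and their indicated derivatives have polynomial growth.

(a) Let $R=\sum_bR_b$, where $R_b$ is a $C^1$ function on $E(b)$. Then $R$ has cost at most $C_m\max_b\|\nabla R_b\|_{(p)}$, the norms being taken under $\gamma$. If all the boxes involved are at distance at least $r/(2a)$ from $B'$, then $C_m$ can be replaced by $O(n^{-\infty})$.

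(b) We have $\frac d{dt}\mathsf E_t\varphi=\operatorname{Cov}_t(\sum_cQ_c+R,\varphi)$, where $R$, which depends on $t$, has cost $o(1/N)$.

(c) Let $w=\sum_bw_b$, where $w_b:E(b)\to E(b)$ is $C^2$. Suppose that $w_b$ and its derivative have $\|\cdot\|_{(p)}$-norm at most $k^2n^{o(1)}$. Then

$$\operatorname{Cov}_t(\nabla^*w,\varphi)=\mathsf E_t\langle w,\nabla\varphi\rangle+\operatorname{Cov}_t(R,\varphi),$$

where $R$, which depends on $t$, has cost $o(1)$.

**Proof** (a) The measure $\rho_t$ is a product, and the Hessian of its potential is $I+o(1)$. Condition on the coordinates outside $E(b)$ and apply Lemma 2.1(b). This represents $R_b$ by a field $v_b$ with values in $E(b)$ and $\|v_b\|_{(p)}\le C\|\nabla R_b\|_{(p)}$. The boxes have bounded overlap, so (2.3) gives the first claim. The second follows from the decay of $K$.

(b) The derivative equals $\sum_c\operatorname{Cov}_t(U_c/(1+tU_c),\varphi)$. By Lemma 2.3, the gradient of $U_c/(1+tU_c)-Q_c$ has norm at most $n^{o(1)}k^2/N^2$. The region $|x_c|>\ell^2$ has probability at most $e^{-\ell^4/3}$, so it contributes $O(n^{-\infty})$ to this norm. Group the sites by unit cubes and apply (a). The cost is at most $n^{o(1)}k^{5/2}/N^2=o(1/N)$.

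(c) Integration by parts gives the identity with $R=\sum_b\langle w_b,\nabla\sum_c\log(1+tU_c)\rangle$. The $b$th term is a function on $E(b)$, and its gradient has norm at most $n^{o(1)}k^{7/2}/N=o(1)$. Apply (a). □

The next lemma removes the obstacle of integer counts.

**Lemma 2.5** Let $n/2\le n_1\le n$ and $\theta_0=\ell^{-3}$. There is a random vector $T'$, independent of $Z$, such that $T_{n_1}\approx T'+\sqrt{\theta_0}\,Z$.

**Proof** Divide the cells into maximal runs of consecutive cells in the first coordinate direction. No run is its own mirror image, since $0\notin\Omega$. Choose one run from each mirror pair.

Let $P(y)=(y^\nu)_{|\nu|<s}\in\mathbb R^D$ be the vector of monomials, with first coordinate $1$. An observation in the site of a chosen cell $c$ has the form $\pm(y_c+2^{-L}V)$. The sign is fair and independent of $V$, and the density of $V$ on $[0,1]^d$ is bounded below. Let $m_c$ be the sum of $\pm P(V)$ over these observations. Then $T_{n_1}=\mathcal L(m)$, where the linear map $\mathcal L$ is defined by

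$$\langle\mathcal L(m),v\rangle=N^{-1/2}\sum_cm_c\cdot[v]_c,\qquad v\in E.$$

Here $[v]_c$ is the coefficient vector of the polynomial $v(y_c+2^{-L}\,\cdot)$.

*Step 1: extracting signs.* Let $\lambda$ be the law of $P(V_1)+\cdots+P(V_{D-1})$, with $V_i$ independent and uniform. It is carried by the hyperplane $\mathcal H$ on which the first coordinate is $D-1$.

The vectors $\partial_iP(y)$ span the direction space of $\mathcal H$, because a nonconstant polynomial has a nonzero gradient. Hence the polynomial map defining $\lambda$ has rank $D-1$ somewhere, and therefore almost everywhere. So $\lambda$ has a density on $\mathcal H$.

By Fubini's theorem, $\min\{\lambda(b+\cdot),\lambda(b-\cdot)\}$ has positive integral for a set of $b\in\mathcal H$ of positive measure. Since $0\notin\mathcal H$, this set contains a basis $b_1,\ldots,b_D$ of $\mathbb R^D$.

The law of a block of $D-1$ summands of $m_c$ dominates a fixed multiple of $\lambda$ and of its reflection. For each $j$, it is thus a mixture in which one component, of fixed positive weight, is the law of $\pm b_j$ plus an independent vector.

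Condition on the sites of the observations. With probability $1-O(n^{-\infty})$, each site contains at least $cN/k$ of them. Form blocks, assign equally many to each $j$, and reveal the mixture labels. With probability $1-O(n^{-\infty})$, every pair $(c,j)$ receives at least $c'N/k$ fair signs, independent of all remaining terms.

*Step 2: discrete Gaussian variables.* From the signs of each pair form $\lceil\ell^2\rceil$ groups of $2M$ signs, where $M\asymp N/(k\ell^2)$ is the same for all pairs. Call the law on $\mathbb Z$ with weights proportional to $e^{-i^2/M}$ discrete Gaussian.

By Stirling's formula, the law of half the sum of a group dominates one half of the discrete Gaussian law on $|i|\le M^{3/5}$. Up to an error $O(n^{-\infty})$ in total variation, it is therefore a mixture in which the discrete Gaussian law has weight $1/2$. Select for each pair the first group which falls in this component. Up to total variation $O(n^{-\infty})$, we obtain

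$$m_c=m_c'+2\sum_{j=1}^D\xi_{c,j}\,b_j,\tag{2.5}$$

where the $\xi_{c,j}$ are independent discrete Gaussian variables, independent of $m'$.

*Step 3: removing the lattice.* Fix $j$ and a run of $q$ cells, and let $\xi\in\mathbb Z^q$ be the corresponding vector. Let $\mathcal D=(I-\mathcal S)^s$, where $\mathcal S$ is the nilpotent shift on $\mathbb R^q$. This is an integer matrix of determinant one and norm at most $2^s$. Let $w$ and $\xi'$ be independent $N(0,(M/2)I)$ vectors.

The density of $\mathcal D^{-1}\xi+w$ at $y$ is proportional to

$$\sum_{i\in\mathbb Z^q}\exp\{-(|\mathcal Di|^2+|y-i|^2)/M\}.$$

The corresponding integral is proportional to the density of $\mathcal D^{-1}\xi'+w$. By Poisson summation, the ratio of the sum to the integral differs from $1$ by at most

$$\sum_{i\in\mathbb Z^q\setminus\{0\}}\exp\{-\pi^2M|i|^2/(4^s+1)\}=O(n^{-\infty}).$$

Thus $\xi+\mathcal Dw$ and $\xi'+\mathcal Dw$ are within $O(n^{-\infty})$ in total variation.

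We now check that $\mathcal Dw$ is negligible for $\|\cdot\|_B$. For $z\in B'$,

$$[\Pi g_z]_c=\big(2^{-L|\nu|}\partial^\nu g_z(y_c)/\nu!\big)_{|\nu|<s}+O(2^{-Ls}).$$

The $s$th differences of this vector along a run are $O(2^{-Ls})$. This includes the truncated differences at the end of the run, where $g_z$ and its derivatives are $O(n^{-\infty})$. Summation by parts shows that all the vectors $\mathcal Dw$ together change $\mathcal L(m)$ by at most $Cn^{-4}\max|w_i|$ in $\|\cdot\|_B$. Hence, in the sense of $\approx$, we may replace $\xi$ by $\xi'$ in (2.5).

Finally, $\sum_c|[v]_c|^2\ge ck|v|^2$ for $v\in E$. The Gaussian term obtained from (2.5) therefore has covariance at least $c(Mk/N)I\ge\theta_0I$. It splits into $\sqrt{\theta_0}\,Z$ and an independent Gaussian vector. □

**Lemma 2.6** If $k^{-2}\le\theta\le1$ and $j\le n$, then $\sqrt\theta\,Z+T_j\approx\sqrt\theta\,Z+T_j^*$.

**Proof** By exchanging one summand at a time, it suffices to treat $j=1$ with error $1/(nN)$ and failure probability an arbitrary negative power of $n$.

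Put $\zeta_i'=\zeta_i/\sqrt\theta$, so that $|\zeta_i'|^2\le\varepsilon^2:=Ck^3/N$. Let $M$ be a Poisson$(1)$ variable, reset to zero if it exceeds $\ell$. The resetting has probability $O(n^{-\infty})$.

Let $L_0$ and $L_1$ be the densities of $Z+\zeta_1'$ and $Z+\zeta_1'+\cdots+\zeta_M'$ with respect to $\gamma$. Both are at least $1/e$: the first by the symmetry of $\zeta_1'$, and the second because $\mathsf P(M=0)\ge1/e$.

Write $R=L_1-L_0=\sum c_\nu H_\nu$ and $\hat R(w)=\sum c_\nu w^\nu$. Put $H(w)=\mathsf E\cosh\langle\zeta_1',w\rangle-1$, the inner product being extended bilinearly to complex $w$. The generating function of the Hermite polynomials gives

$$\hat R=\mathsf E(1+H)^M-1-H=\sum_{1\le i\le\ell}b_iH^i,$$

where $b_1=O(n^{-\infty})$ and $0\le b_i\le1/i!$ for $i\ge2$.

Let $w$ have independent, rotation invariant complex normal coordinates with $\mathsf E|w_i|^2=p$. Monomials in $w$ are orthogonal, and $\mathsf E|w^\nu|^2=p^{|\nu|}\nu!$. Hence Lemma 2.1(c) gives $\|\partial_iR\|_{(p)}\le\|\partial_i\hat R(w)\|_{(2)}$.

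Let $\pi_c\le\pi_*:=Ca^d/k$ be the probability of the site $c$. Split $H=\sum_cH_c$ according to the site of $X_1$. The variables $H_c(w)$ are independent and centred. For $q\le4\ell$, we have $\varepsilon^2pq\to0$, and so

$$\|H_c\|_{(q)}\le\pi_c\varepsilon^2n^{o(1)},\qquad\|\partial_iH\|_{(q)}\le\pi_*\varepsilon^2n^{o(1)}.$$

Symmetrization and Khintchine's inequality give $\|H\|_{(q)}\le\sqrt{\pi_*}\,\varepsilon^2n^{o(1)}$. By Hölder's inequality,

$$\|\partial_iR\|_{(p)}\le\pi_*^{3/2}\varepsilon^4n^{o(1)}.$$

Lemma 2.1(b), (2.3) and (2.2) now give a field $v$ with $\int R\varphi\,d\gamma=\int\langle v,\nabla\varphi\rangle\,d\gamma$ and

$$\big\|\,\|v\|_B\big\|_{(p)}\le\frac{k^5a^{d/2}n^{o(1)}}{nN}=o\Big(\frac1{nN}\Big).$$

Apply Lemma 2.2 to the densities $L_t=(1-t)L_0+tL_1$, with $v_t=v/L_t$, $S_t=0$ and $c=1/(2nN)$. Since $L_t\ge1/e$, we have $\mathsf E_t(\|v_t\|_B-c)_+\le\int(\|v\|_B-c/e)_+\,d\gamma$. By (2.1), the failure probability is at most $Cn^{3-A}$, and $A$ is arbitrary. □

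**Proposition 2.1** Let $n_0=\lceil n/k^2\rceil$ and $\theta=n_0/n$. Then

$$T_n\approx Y:=T_{n-n_0}^*+\sqrt\theta\,Z.\tag{2.6}$$

**Proof** Consider the path associated with $(\sqrt{\theta_0}\,Z+T_{n_0}^*)/\sqrt{\theta_0+\theta}$. The coefficients of its polynomials $Q_c$ are at most $n^{o(1)}\theta k/N$. By Lemma 2.4(a), $\sum Q_c$ has cost at most $n^{o(1)}\theta k^{3/2}/N=o(1/N)$. Lemmas 2.6, 2.4(b) and 2.2 therefore give

$$\sqrt{\theta_0}\,Z+T_{n_0}\approx\sqrt{\theta_0}\,Z+T_{n_0}^*\approx\sqrt{\theta_0}\,Z+\sqrt\theta\,Z',$$

where $Z'$ is an independent copy of $Z$. Add the vector $T'$ of Lemma 2.5, taken with $n_1=n-n_0$, to both ends. This gives $T_n\approx T_{n-n_0}+\sqrt\theta\,Z'$. One more application of Lemma 2.6 proves (2.6). □

We turn to the choice of the velocity field. Let $\mathcal P_J$ be the subspace of $L_2(\mathbb R^d)$ of functions which are polynomials of degree less than $s$ on every dyadic cube of side $2^{-J}$. Let $\mathcal P_J(I)$ consist of those supported in $I$.

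**Lemma 2.7** We have $0<\Gamma<\infty$. For every $\eta>0$ and all large $J$, there is a constant $C_J$ with the following property. For every $m$ there is a $C^2$ map $W:\mathcal P_J(I_0)\to\mathcal P_J$, positively homogeneous of degree three, such that

$$\int xW(x)=\int x^4,\qquad\|K*W(x)\|_\infty\le(\Gamma+\eta)\|x\|_2^3,\qquad\|W(x)\|_2\le C_J\|x\|_2^3.\tag{2.7}$$

The constant $C_J$ does not depend on $m$.

**Proof** Let $P_J$ be the orthogonal projection on $\mathcal P_J$. Uniformly in $h\in\mathcal K$, we have $\|h-P_jh\|_q\le C2^{-js}$ for $q=2,4,\infty$. If $x=h$ or $x=P_Jh$, it follows that

$$\|x\|_\infty\le\|P_jx\|_\infty+\|x-P_jx\|_\infty\le C2^{jd/2}\|x\|_2+C2^{-js}\qquad(j\ge0).$$

Optimizing in $j$ gives $\|x\|_\infty\le C\|x\|_2^{3/4}$. Thus $\Phi(x)\le\|x\|_\infty^2/\|x\|_2\le C\|x\|_2^{1/2}$, and in particular $0<\Phi(K)\le\Gamma<\infty$.

This bound controls $\Phi(P_Jh)$ when $\|h\|_2$ is small. When $\|h\|_2$ is bounded below, $\Phi(P_Jh)\to\Phi(h)$ uniformly. Hence $\Gamma_J:=\sup_{h\in\mathcal K}\Phi(P_Jh)<\Gamma+\eta$ for large $J$.

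On $\mathcal P_J$ the $L_4$ norm is bounded by a multiple of the $L_2$ norm. So $\Phi$ is Lipschitz there for the $L_2$ norm, with a constant $C_J'$. Define a seminorm on $\mathcal P_J$ by

$$\mathfrak p(x)=\inf\{\Gamma_Jt+C_J'\|x-tP_Jh\|_2:\ t\ge0,\ h\in\mathcal K\}.$$

Then $\Phi(x)\le\mathfrak p(x)\le C_J'\|x\|_2$, and $\mathfrak p(P_JK(z-\cdot))\le\Gamma_J$ for all $z$.

Let $\|x_0\|_2=1$. The Hahn–Banach theorem gives $W_0\in\mathcal P_J$ with $\int x_0W_0=\Phi(x_0)$ and $|\int xW_0|\le\mathfrak p(x)$ for all $x\in\mathcal P_J$. In particular, $\|W_0\|_2\le C_J'$ and $\|K*W_0\|_\infty\le\Gamma_J$.

For unit vectors $x$ near $x_0$, the smooth map $x\mapsto W_0\int x^4/\int xW_0$ satisfies (2.7) with $C_J=2C_J'$. The conditions (2.7) are convex in $W(x)$. We can therefore join these maps by a finite smooth partition of unity on the unit sphere of $\mathcal P_J(I_0)$, and extend by homogeneity. □

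From now on $\rho_t$ is the path associated with the vector $Y$ of (2.6). For $x\in E$, put

$$q_j(x)=\int H_4\big((\Pi_jx)(y),|\Pi_je(y)|^2\big)\,\mu(dy).$$

The Lévy measure of $Y$ is $n-n_0$ times the law of $\zeta_1$, so

$$\sum_cQ_c=\frac{1-\theta}{24N}\,q_L.\tag{2.8}$$

**Proposition 2.2** For every $u'>0$ and $\eta>0$ we can write

$$\operatorname{Cov}_t(q_L,\varphi)=\mathsf E_t\langle w,\nabla\varphi\rangle+\operatorname{Cov}_t(S+R,\varphi),$$

where $R$ has cost at most $\eta\ell^{3/2}$, and

$$\sup_x\|w(x)\|_B\le\Big(\frac{2\Gamma u'^{3/2}}{\sqrt{f_*}}+\eta\Big)\ell^{3/2},\tag{2.9}$$

$$\mathsf E_t|S-\mathsf E_tS|\le n^{o(1)}\min\{n^{\alpha-u'},n^{(\alpha-u')/2}\}.\tag{2.10}$$

**Proof** It suffices to obtain the bounds with $C\eta$ in place of $\eta$, where $\eta<1$ and $C$ does not depend on $\eta$. We first choose $J$, then $m$, and then let $n\to\infty$.

*Step 1: the fine levels.* Let $J\le j<L$, and consider the contribution to $q_{j+1}-q_j$ of one site $c$ of level $j$. Use orthonormal coordinates on this site adapted to $E_j\oplus(E_{j+1}\ominus E_j)$. The contribution is a polynomial of degree four in a bounded number of coordinates, with coefficients $O(2^{jd})$.

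Its conditional expectation under $\gamma$, given the coordinates in $E_j$, is zero. Indeed, $\mathsf EH_4(t+\xi,\sigma^2+\tau^2)=H_4(t,\sigma^2)$ for $\xi\sim N(0,\tau^2)$. So every $H_\nu$ in its Hermite expansion involves a coordinate $i$ of $E_{j+1}\ominus E_j$. If $\mathbf e_i$ is the corresponding basis vector, then $H_\nu=\nabla^*(H_{\nu-\mathbf e_i}\mathbf e_i)$. Hence

$$q_{j+1}-q_j=\nabla^*\sum_cw_{j,c},$$

where $w_{j,c}$ is a cubic polynomial field with coefficients $O(2^{jd})$. Its values are supported on $c$ and orthogonal to $E_j$.

By this orthogonality and Taylor's formula,

$$|\langle w_{j,c},g_z\rangle|\le C2^{-js-jd/2}(1+\operatorname{dist}(z,c))^{-d-1}|w_{j,c}|.$$

Summing over $c$ and $j$ gives

$$\Big\|\,\big\|\textstyle\sum_{j,c}w_{j,c}\big\|_B\Big\|_{(p)}\le C\sum_{j\ge J}2^{-j(s-3d/2)}\,\ell^{3/2}.$$

After grouping by unit cubes, these fields satisfy the hypothesis of Lemma 2.4(c). Thus $q_L-q_J$ has cost at most $\eta\ell^{3/2}$ if $J$ is large. Fix such a $J$ for which Lemma 2.7 also holds.

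*Step 2: the main field.* From each mirror pair of boxes $I_b\subset\Omega$ choose one. Let $x_b$ be the restriction of $\Pi_Jx$ to $I_b$, and translate the map $W$ to that box. Take a smooth function $\omega$ with values in $[0,1]$, equal to $1$ on $[0,u']$ and to $0$ on $[u'+\eta,\infty)$. Put

$$\omega_b=\omega\big(f(ab)\|x_b\|_2^2/\ell\big).$$

Let $w_b$ be the odd extension of $\omega_b1_{I_b}W(x_b)$, and let $w=(2m)^{-d}\sum_bw_b$.

For $z\in B'$, oddness gives $\langle w,g_z\rangle=2\int w(y)K(z-y)f(ay)\,dy$. Each box, chosen or mirrored, contributes one term to this integral, with weight $(2m)^{-d}$. If $\omega_b\ne0$, then $\|x_b\|_2^2\le(u'+\eta)\ell/f(ab)$. By (2.7), the term of a box $I$ containing $z$ has absolute value at most

$$\Big\{\frac{2(\Gamma+\eta)(u'+\eta)^{3/2}}{\sqrt{f_*}}+o(1)+\frac{C\,C_J}{(1+\operatorname{dist}(z,\partial I))^{d+1}}\Big\}\ell^{3/2}.$$

Here $o(1)$ accounts for the oscillation of $f$, and the last term accounts for the part of $K(z-\cdot)$ outside $I$. For a box not containing $z$, the last term alone is a bound.

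There are $(2m)^d$ boxes containing $z$, and $\sum_I(1+\operatorname{dist}(z,\partial I))^{-d-1}\le Cm^{d-1}$. Choosing $m\ge C_J/\eta$ proves (2.9).

*Step 3: the remainder.* Define

$$S=(2m)^{-d}\sum_b2(1-\omega_b)\int_{I_b}x_b(y)^4f(ay)\,dy.$$

By the first identity in (2.7), $q_J-\nabla^*w-S$ is a sum of terms of four kinds.

1. The lower order terms of $H_4$, grouped by unit cubes. Their gradients have norm $O(\ell^{1/2})$.
2. The terms $(2m)^{-d}\operatorname{div}w_b$. By homogeneity and the cutoff, their gradients are $O(\ell^{1/2})$. The divergence is taken in a space whose dimension does not depend on $n$.
3. The terms $2(2m)^{-d}\omega_b\int_{I_b}(x_b^4-x_bW(x_b))(f(ay)-f(ab))\,dy$. By the continuity of $f$, their gradients are $o(\ell^{3/2})$.
4. Quartic terms from unit cubes within distance $Cm$ of the complement of $\Omega$. Their gradients have norm $O(\ell^{3/2})$, and the second assertion of Lemma 2.4(a) applies to them.

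By Lemma 2.4(a), the total cost of these terms is $o(\ell^{3/2})$. Lemma 2.4(c), applied to $w$, now gives the required representation.

It remains to prove (2.10). Under $\gamma$, the quantity $2f(ab)\|x_b\|_2^2$ is $1+o(1)$ times a chi-square variable with a fixed number of degrees of freedom. Hence each summand of $S$ has first and second moments at most $n^{-u'+o(1)}$, under $\gamma$ and so under $\rho_t$. There are $n^{\alpha+o(1)}$ summands, and each is independent of all but a bounded number of the others. The triangle inequality gives the first bound in (2.10), and the variance gives the second. □

**Proof of Theorem 1.1** Take $A=\beta+5$. By (2.4) and Proposition 2.1, couplings of $(F_n,G_n)$ and of $(Y,Z)$ can be converted into one another. The conversion changes the error by $O(1/N)$ and the failure probability by $O(n^{-A})$.

We first prove the upper bound. Let $u'>u$ and $\eta>0$. Combine Lemma 2.4(b), (2.8) and Proposition 2.2, and apply Lemma 2.2 together with (2.1). We obtain a coupling of $Y$ and $Z$ with

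$$\|Y-Z\|_B\le\Big(\frac{\Gamma u'^{3/2}}{12\sqrt{f_*}}+C\eta\Big)\frac{\ell^{3/2}}N,$$

except on an event of probability at most

$$n^{o(1)}N^{-1}\min\{n^{\alpha-u'},n^{(\alpha-u')/2}\}+Cn^{3-A}.$$

Since $N=n^{1-\alpha+o(1)}$, (1.5) shows that this is at most $n^{-\beta-c}$ for some $c>0$. Letting $u'\downarrow u$ and $\eta\downarrow0$ gives the upper bound in (1.4).

For the lower bound we may assume $u>0$. Suppose that it fails. Along a subsequence there are then couplings of $Y$ and $Z$ with error $c_0\ell^{3/2}/N$ and failure probability at most $\delta_n+O(n^{-A})$, where $0<c_0<\Gamma u^{3/2}/(12\sqrt{f_*})$. Choose $h=\sum c_jK(\cdot-z_j)\in\mathcal K$, $0<\eta<\alpha/d$ and $0<u'<u-d\eta$ such that

$$c_0<\frac{\Phi(h)\,u'^{3/2}}{12\sqrt{f_*+\eta}}.\tag{2.11}$$

By (A1), the interior of $B$ contains a closed ball $B_0$ on which $f\le f_*+\eta$. Choose $n^{\alpha-d\eta+o(1)}$ points $y_i\in B_0/a$ at mutual distance at least $n^\eta$. Let $\xi_i$ be the restriction of $\Pi\sum_jc_jg_{y_i+z_j}$ to the unit cubes within distance $n^\eta/3$ of $\pm y_i$.

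These functions have disjoint supports, and $|\langle v,\xi_i\rangle|\le\|v\|_B+O(n^{-\infty})|v|$ for $v\in E$. Also $\mathsf E|Y|^2=\mathsf E|Z|^2\le n$. Therefore, outside an event of probability at most $\delta_n+O(n^{-A})$,

$$\max_i|\langle Y-Z,\xi_i\rangle|\le\Delta:=(c_0\ell^{3/2}+1)/N.\tag{2.12}$$

Put $\sigma_i=|\xi_i|$, and let $\kappa_i$ be the fourth cumulant of $\langle Y,\xi_i\rangle/\sigma_i$. Uniformly in $i$, we have $\sigma_i\asymp1$ and

$$\sigma_i\kappa_i=\frac{(1-\theta)\int\xi_i^4\,d\mu}{N\sigma_i^3}=\frac{\Phi(h)+o(1)}{N\sqrt{2f(ay_i)}}.$$

Let $\lambda=\sqrt{2u'\ell}$. Lemma 2.3 in dimension one, with $\varepsilon^2=C/N$, gives

$$\mathsf P(\langle Y,\xi_i\rangle>\sigma_i\lambda)=\gamma(\lambda,\infty)+\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\,\frac{\kappa_i\lambda^3}{24}(1+o(1)).$$

On the Gaussian side,

$$\mathsf P(\langle Z,\xi_i\rangle>\sigma_i\lambda-\Delta)=\gamma(\lambda,\infty)+\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\,\frac\Delta{\sigma_i}(1+o(1)).$$

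Let $C_Y$ and $C_Z$ count the indices $i$ for which these two events occur, and put $M=n^{\alpha-d\eta-u'}$. Both counts are sums of independent indicators and have mean $Mn^{o(1)}$. By (2.11),

$$\mathsf EC_Y-\mathsf EC_Z\ge n^{o(1)}M/N.\tag{2.13}$$

By Bernstein's inequality, both counts lie within $b_n=(1+\sqrt M)n^{o(1)}$ of their means with probability $1-O(n^{-\infty})$. On the event (2.12) we have $C_Y\le C_Z$. Since $\delta_n\le1/2$, it follows that $\mathsf EC_Y-\mathsf EC_Z\le2b_n$. Hence $C_Y-C_Z\le4b_n$ with probability $1-O(n^{-\infty})$.

The difference $C_Y-C_Z$ can be positive only when (2.12) fails, and it never exceeds $n$. Thus

$$\mathsf EC_Y-\mathsf EC_Z\le(1+\sqrt M)\,n^{-\beta+o(1)}.$$

Comparison with (2.13) gives $\min(M,\sqrt M)\le n^{1-\alpha-\beta+o(1)}$. By (1.5), this means $u'+d\eta\ge u$, contrary to the choice of $u'$. □

**Proof of Corollary 1.1** Take $A=\beta+5$, and let $B$ be the closure of $\{f>\eta\}$, where $\eta>0$ is small. Then (A1) holds. We show that both suprema are attained on $B$ with high probability.

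Put $V(z)=\sum_{|\nu|\le d}\int(\partial_z^\nu g_z)^2\,d\mu$. Then $\int V(z)\,dz\le Ca^{-d}$. Also $V(z)\le C\eta$ on the unit cubes which meet the complement of $B/a$. Here and in the next display $C$ does not depend on $\eta$.

If $\Sigma$ is a sum of independent variables with values in $[0,C]$, then $\mathsf E\Sigma^j\le\mathsf E\Sigma\,(\mathsf E\Sigma+Cj)^{j-1}$. Apply this to $\Sigma=\sum_i(\partial_z^\nu g_z(X_i))^2$, and use Khintchine's inequality for the signs of the $X_i$. With $q$ the least even integer above $A\ell$, we obtain on these cubes

$$\mathsf E|\partial_z^\nu F_n(az)|^q\le q^{q/2}\,V(z)\,(C\eta)^{q/2-1},\qquad|\nu|\le d.$$

The same bound holds for $G_n$. Apply Sobolev's inequality on each cube, sum over the cubes, and use Markov's inequality. Outside $B$, both $|F_n|$ and $|G_n|$ are then at most $C\sqrt{\eta\ell}$ with probability $1-O(n^{-A})$.

Next repeat the construction of the $\xi_i$ with $h=K$, on a fixed ball where $f>\|f\|_\infty/2$, and with spacing $n^{\alpha/(2d)}$. This gives $n^{\alpha/2+o(1)}$ independent normal variables $\langle Z,\xi_i\rangle$ with variances bounded below. Hence $\sup_B|G_n|\ge c\sqrt\ell$ with probability $1-O(n^{-\infty})$, where $c$ does not depend on $\eta$.

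Choose $\eta$ small and use the coupling of Theorem 1.1 with $\delta_n=n^{-A}$. With probability $1-O(n^{-A})$, both suprema are attained on $B$ and differ by $O(\ell^{3/2}/N)$. This proves the first assertion.

For the second we use Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017). It states that the maximum of $j$ jointly normal centred variables, with variances at least $\sigma^2$, falls in an interval of length $\varepsilon$ with probability at most $\varepsilon(\sqrt{2\log j}+2)/\sigma$.

The variance of $G_n$ is bounded below on $B$. By Sobolev's inequality, replacing $B$ by an $n^{-3}$-net changes $\sup_B|G_n|$ by at most $1/n$, with probability $1-O(n^{-\infty})$. So $\|G_n\|_\infty$ falls in any given interval of length $C\ell^{3/2}/N$ with probability $O(\ell^2/N)$. The first assertion, with $\beta=1$, completes the proof. □
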